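# A Study of the Relative Error of Crowdsourcing Weights on a Single Meta-Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the user weights of Karger, Oh and Shah keep a bounded relative error $R_k$ when all $k$ iterations reuse the answers to one meta-task. For $n$ users and a random degree-regular assignment, the answer is of order $\sqrt n$ iterations, everywhere above the Kesten–Stigum threshold. We find the limit law at that scale and prove that $\log(1+R_k^2)\sim\tau^2k^2/n$ for $\sqrt n\ll k\ll n$, with $\tau$ explicit. The proof also determines the moderate deviations of the leading eigenvalue of the iteration over their whole range.

## I. Introduction

A crowdsourcing platform splits a meta-task into many questions and gives each question to several users of unknown reliability. Karger, Oh and Shah [9] weight each user by agreement with the others and refine the weights iteratively. Their analysis needs the relevant part of the assignment graph to be a tree, so it covers $O(\log n)$ iterations for $n$ users.

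Kesidis and Kurve [10] measure the quality of a weight by its *relative error*, the ratio of its standard deviation to its mean. For a sufficiently informative crowd, and under a large-degree approximation, they show that this ratio remains bounded if every iteration receives a new meta-task. When one meta-task is reused, the terms become dependent. They study that case by simulation and report that the relative error settles quickly.

We determine how long it stays settled. After $k$ iterations:

- for $1\ll k\ll\sqrt n$, the relative error $R_k$ is on a plateau $R_\infty$;
- for $k\sim x\sqrt n$, the quantity $1+R_k^2$ converges in law to $(1+R_\infty^2)e^{\tau^2x^2}$;
- for $\sqrt n\ll k\ll n$, its logarithm is asymptotic to $\tau^2k^2/n$; and
- for $k$ of order $n$ or more, it is exponentially large in $n$.

The plateau therefore lasts far beyond the tree-like regime, but it does end. The cause is a random factor common to all weights, so the decisions are unaffected.

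Section II gives the model. Section III proves the main tool, a bound on the overlaps of up to order $n$ walks. In Section IV we use it to compute high moments of the growth rate of the weights. Section V proves the statements above as Proposition 2. Earlier work is discussed in Section VI, and Section VII is a summary.

## II. Model Background

Fix $r,s\ge2$. Each of $n$ users receives $s$ questions, and each question goes to $r$ users. The assignment $G$ is uniform among simple bipartite graphs with these degrees. Its $N=ns$ edges are called *links*.

The reliabilities $p_a\in[0,1]$ are i.i.d. Question $i$ has true answer $z_i=\pm1$. Given the reliabilities, the responses $A_{ia}=\pm1$ are independent, and $A_{ia}=z_i$ with probability $p_a$. Starting from independent $\mathrm N(1,1)$ weights, the iteration and the decisions are

$$y^{(k)}_{a\to i}=\sum_{j\in\partial a\setminus i}\ \sum_{b\in\partial j\setminus a}A_{ja}A_{jb}\,y^{(k-1)}_{b\to j},\qquad \hat z_i=\operatorname{sgn}\sum_{a\in\partial i}A_{ia}y^{(k)}_{a\to i},\tag{1}$$

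where $\partial$ denotes neighbors in $G$. Put

$$t_a=2p_a-1,\quad \mu=\mathsf Et,\quad\phi=\mathsf Et^2,\quad\delta=(r-1)(s-1),\quad\theta=\delta\phi .$$

Throughout, we assume the condition of [10, Proposition 2] with strict inequality:

$$\delta^{-1}<\phi^2<1,\qquad\text{equivalently}\qquad\sqrt\delta<\theta<\delta.\tag{2}$$

Choose a link $e$ uniformly at random. As in the experiment of [10], we hold fixed the data $\mathcal F=(G,(p_a),e)$ and average over the responses and initial weights. The relative error is then given by

$$1+R_k^2=\frac{\mathsf E[(y^{(k)}_e)^2\mid\mathcal F]}{\mathsf E[y^{(k)}_e\mid\mathcal F]^2}.$$

For a link $f=(a,i)$ let $\xi_f=z_iA_{ia}$, and let $\Xi=\operatorname{diag}(\xi_f)$. Let $U$ be the $0$–$1$ matrix joining distinct links with a common user. Let $V$ be the same for a common question. Then

$$y^{(k)}=K^ky^{(0)},\qquad K=U\,\Xi V\Xi .$$

Write $\rho$ for the spectral radius of $K$, and $K_0=UV$.

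Positive constants $C,c$ depend only on $r$, $s$ and the law of $p$, unless a subscript indicates otherwise. They may change from line to line. We take $n$ large, and "w.h.p." means with probability tending to one.

## III. Counting overlapping walks

### A. Small subgraphs of the assignment

The matrices $(U+I)/s$ and $(\Xi V\Xi+I)/r$ are orthogonal projections. By Jordan's lemma on two projections, $K$ is orthogonally block diagonal with real blocks of order one or two. Blocks of order one have modulus at least $1$, and blocks of order two have determinant $\delta$. Also $\|K\|\le\delta$. Hence $1\le\rho\le\delta$, and every eigenvalue of modulus above $\sqrt\delta$ is real.

By triangularizing, a block of spectral radius $\varrho$ satisfies

$$\|\text{block}^j\|\le Cj\varrho^j\qquad(j\ge1).\tag{3}$$

If $\varrho\ge\sqrt\delta+c$, the eigenvalues of the block are separated. Its spectral projections are then bounded, and the factor $j$ can be dropped.

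The non-backtracking matrix of $G$ is $\left(\begin{smallmatrix}0&U\\V&0\end{smallmatrix}\right)$. By [3, Theorem 3], w.h.p. its eigenvalues other than the simple ones $\pm\sqrt\delta$ have modulus at most $\delta^{1/4}+o(1)$. Call $G$ *good* when this holds. For good $G$, (3) gives

$$\big\|K_0^j-\delta^j\mathbf 1\mathbf 1^{\mathsf T}/N\big\|\le Cj(\sqrt\delta+o(1))^j .\tag{4}$$

In particular, the submatrix of $K_0^j$ on a set $S$ of links has norm at most

$$\delta^j|S|/N+Cj(\sqrt\delta+o(1))^j.\tag{5}$$

Using (2), fix $\beta$ with $\phi^{-1/2}<\beta<\delta^{1/4}$, and put $\gamma=\beta/\sqrt\delta$. For a graph $H$, let $\Gamma_H(u,v)$ be the sum of $\gamma^{\text{length}}$ over non-backtracking walks in $H$ from vertex $u$ to vertex $v$, allowing length zero.

**Lemma 1.** *There are $C_0,c_0>0$ such that, for good $G$, every subgraph $H$ with at most $c_0n$ links has $\|\Gamma_H\|\le C_0$.*

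*Proof.* Let $B_H$ be the non-backtracking matrix of $H$. Then $\|B_H^{2j}\|$ is bounded by (5), with $S$ the links of $H$. Since $\gamma^2\sqrt\delta<1$, we can choose $j$ and then $c_0$ so that $\|(\gamma B_H)^{2j}\|\le1/2$. So $\sum_i\|(\gamma B_H)^i\|\le C$. Passing from directed links to vertices costs a bounded factor. ∎

### B. Many walks at once

An *$L$-walk* is a non-backtracking walk of $2L$ steps that starts and ends at a question. There are $N\delta^L/(r-1)$ of them, and each makes $L$ visits to users. If visit $h$ uses links $f$ and $f'$, put $X_h=\xi_f\xi_{f'}/\phi$. Given $G$ alone, $X_h$ has mean $1$ and modulus $1/\phi$, and the factors of different users are independent.

Consider an ordered $q$-tuple of $L$-walks with union $H$. Define

$$\chi=|E(H)|-|V(H)|+q,$$

and let $D$ be the total number of steps taken along links that the tuple traverses more than once. A component of $H$ with $j$ walks and $g$ independent cycles contributes $j-1+g$ to $\chi$. There are at most $2q$ vertices of degree one, so at most $2\chi$ have degree three or more.

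Take a visit to a user who is visited more than once. Either both steps of this visit count towards $D$, or it uses a link traversed only once. In the second case the user has degree at least three in $H$. Therefore

$$\#\{\text{visits to users visited more than once}\}\le D/2+2s\chi.\tag{6}$$

**Lemma 2.** *If $qL^2\le cn$, then for every $\chi\ge0$,*

$$\mathsf E\Big[\mathbf 1_{\{G\text{ good}\}}\sum\beta^D\Big]\le(N\delta^L)^q\,(2L)^{C(\chi+q)}\,(q/n)^\chi,$$

*where the sum is over $q$-tuples of $L$-walks with that value of $\chi$.*

*Proof.* Put $J=\chi+q$, so that $q\le J\le4qL$. Call a vertex of $H$ a *node* if its degree is not two or if it is an endpoint of a walk. The nodes cut $H$ into *chains*, and every walk is a concatenation of whole chains. If there are $n_0$ nodes and $n_1$ chains, then

$$n_0\le2J,\qquad n_1-n_0=\chi-q,\qquad n_1\le3J.$$

By Lemma 1, we may restrict to graphs with $\|\Gamma_H\|\le C_0$ and drop the indicator.

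*Shapes.* Label the nodes and chains. A shape is specified by the side of each node and by the endpoints and length of each chain. The lengths sum to at most $2qL$. So there are at most $2^{n_0}n_0^{2n_1}(2qL)^{n_1}/n_1!$ labelled shapes.

Each subgraph of $G$ with a given node set arises from at least $n_0!\,n_1!$ embedded labelled shapes. Divide by this number, use $1/j!\le e^JJ^{-j}$, and sum over $n_0$. The result is at most

$$C^J(2L)^{3J}J^{\chi-q}.\tag{7}$$

*Embeddings.* Let $h=|E(H)|$, and let $d_v\in\{r,s\}$ be the degree in $G$ of vertices on the side of $v$. Our $G$ is the configuration model conditioned on being simple, an event of probability at least $c$. So the expected number of embeddings of a shape is at most

$$C\,\frac{\prod_{v\in H}N(d_v-1)^{\deg_Hv-1}}{N(N-1)\cdots(N-h+1)}\le C^JN^{q-\chi}\delta^{h/2}.\tag{8}$$

Here we used $h^2/N\le Cq$ and $\prod_v(d_v-1)^{(\deg_Hv)/2}=\delta^{h/2}$.

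*Tuples on a given shape.* Mark the first traversal of each chain, and also the second if there is one. A link traversed $m\ge2$ times contributes $\beta^m\delta^{-(m-1)/2}\le\gamma^{m-2}$ to $\beta^D\delta^{h/2-qL}$. A link traversed once contributes $1$. Thus

$$\beta^D\delta^{h/2}\le\delta^{qL}\gamma^{\#\text{unmarked steps}}.$$

We claim that, summing over the tuples with a given union and node set,

$$\sum\gamma^{\#\text{unmarked steps}}\le q!\,C^J.\tag{9}$$

Fix the number and directions of the marked traversals of each chain. Fix also the numbers $m_v$ and $m_v'$ of walks that start and end at each node $v$. There are at most $C^J$ choices. Place $m_v$ labelled start slots and $m_v'$ labelled end slots at $v$.

The *outputs* are the start slots and the final ends of marked traversals. The *inputs* are the end slots and the initial ends of marked traversals. Each kind has the same number $J'\le7J$ of members. Let $M$ be the matrix of values of $\Gamma_H$ between their positions.

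Assign the walks of a tuple to slots, in any of the $\prod_vm_v!\,m_v'!$ possible ways. The unmarked stretches, which may be empty, then match outputs bijectively to inputs. This matching, the stretches themselves, and the order of the start slots determine the tuple and its assignment. So the part of (9) with the fixed choices is at most

$$q!\,\operatorname{per}(M)\Big/\prod_vm_v!\,m_v'!.$$

Divide each start-slot row at $v$ by $\sqrt{m_v}$, and each end-slot column by $\sqrt{m_v'}$. Only boundedly many marked traversals meet a node. Hence the resulting matrix $M'$ has $\|M'\|\le C\|\Gamma_H\|\le C$.

We have $\operatorname{per}(M')\le\|M'\|^{J'}$ [13]. Indeed, the permanent equals $\langle w,M'^{\otimes J'}w\rangle$, where $w$ is the normalized symmetrization of the tensor product of the coordinate vectors. Since $m^{m/2}\le m!$, (9) follows.

Combining (7)–(9) with $q!\le J^q$ gives the bound $C^J(2L)^{3J}(N\delta^L)^q(J/N)^\chi$. Finally, use $J\le4qL$. ∎

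## IV. Growth rate of the user weights

### A. Spectral gap

**Lemma 3.** *There are $\eta>0$ and a set of good assignments, containing $G$ w.h.p., with the following property. Given any $G$ in this set, with probability at least $1-e^{-cn}$ there is a rank-one projection $\Pi$, not necessarily orthogonal, with $\|\Pi\|\le C$ and*

$$\|K^j-\rho^j\Pi\|\le C(1-\eta)^j\min(\rho,\theta)^j\quad\text{for all }j\ge0.\tag{10}$$

*Proof.* We first obtain a gap w.h.p. Let $k_0=2\lceil A\log n\rceil$ for a large constant $A$, and let $k\in\{k_0,k_0+1,2k_0\}$. Then

$$\theta^{-k}\operatorname{Tr}K^k-\delta^{-k}\operatorname{Tr}K_0^k=\delta^{-k}\sum(X_1\cdots X_k-1),\tag{11}$$

where the sum is over closed $k$-walks that do not backtrack at the base point.

Expand the second moment over pairs of walks. If $\chi\le2$, every component of the union is a single cycle. Then either $D=4k$, or some walk is alone on its cycle and goes round once. In the latter case the term has mean zero.

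By (6), every term has expectation of modulus at most $4\phi^{-D/2-2s\chi}$. So, by Lemma 2, the second moment of (11) on good $G$ is at most

$$N^2\sum_\chi(2k)^{C(\chi+2)}(2/n)^\chi\big[\mathbf 1_{\{\chi\ge3\}}+(\phi\beta^2)^{-2k}\big]\le n^{-1+o(1)}.$$

Together with (4), this shows that w.h.p. the eigenvalues of $K$ satisfy

$$\sum_i(\lambda_i/\theta)^k=1+O(n^{-1/3})$$

for all three values of $k$.

Eigenvalues of modulus at most $\sqrt\delta$ contribute $O(1/n)$. The rest are real, and for them we put $a_i=(\lambda_i/\theta)^{k_0}\ge0$. Since $\max a_i\ge\sum a_i^2/\sum a_i$, one $a_i$ is $1+O(n^{-1/3})$ and the others sum to $O(n^{-1/3})$. The case $k=k_0+1$ shows that the leading eigenvalue is positive.

So w.h.p. $K$ has a simple eigenvalue $\theta+o(1)$, and all others have modulus at most $\theta-c$. Call this event $\mathcal A$. The required set consists of the good $G$ with $\mathsf P(\mathcal A\mid G)\ge1/2$.

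Now fix such a $G$, a large odd integer $T$, and a small $\epsilon>0$. Given $G$, the users' response vectors are independent. Apply the bounded differences inequality to the Hamming distance from $\mathcal A$. With probability at least $1-e^{-c_\epsilon n}$, changing the responses of at most $\epsilon n$ users produces a matrix $K'$ satisfying $\mathcal A$.

Let $S$ be the set of links within distance $2T$ of a changed user, so that $|S|\le C_T\epsilon n$. The matrix $K^T-K'^T$ vanishes outside $S\times S$, and its entries are bounded in modulus by those of $2K_0^T$. Let $\Pi'$ be the leading spectral projection of $K'$. By (3) and (5),

$$\|\theta^{-T}K^T-\Pi'\|\le CT(1-c)^T+C_T\epsilon+o(1).$$

Outside the discs of radius $1/4$ about $0$ and $1$, the resolvent of $\Pi'$ is bounded independently of $T$. Choose $T$ large and then $\epsilon$ small. Then $\theta^{-T}K^T$ has exactly one eigenvalue in the disc about $1$, and the rest lie in the disc about $0$. The corresponding eigenvalue of $K$ is real, and it is positive because $T$ is odd. Now (3) gives (10). ∎

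From here on we condition on $G$ belonging to the set of Lemma 3. This does not affect limits in probability or in law. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### B. Local expansion of $\rho$

Let $S_L$ be the average of $X_1\cdots X_L$ over all $L$-walks, with $S_0=1$. Equivalently,

$$S_L=\langle\Xi\mathbf 1,K^L\Xi\mathbf 1\rangle/(N\theta^L).$$

Let $Z_1=S_1-1$. For $L\ge2$, let $Z_L$ be the average over $L$-walks of

$$(X_1-1)X_2\cdots X_{L-1}(X_L-1).$$

A subwalk of a uniform walk is uniform, so $Z_L=S_L-2S_{L-1}+S_{L-2}$. Therefore

$$S_m-S_{m-1}=Z_1+\dots+Z_m.\tag{12}$$

**Lemma 4.** *Let $\vartheta=(\phi\beta^2)^{-1}<1$. If $q$ is even and $x=q/n\le(2L)^{-C}$, then*

$$\|Z_L\|_q\le(2L)^C\big(\vartheta^Lx^{1/2}+x^{2/3}\big).$$

*Proof.* Expand $Z_L^q$ over $q$-tuples. A term has mean zero unless the first and last users of every walk are each visited at least twice. Consider a component of the union for such a term.

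If the component holds one walk, it contains a cycle. If it is a tree holding two walks, each walk contains the first and last users of the other. The two walks then share their $2L-2$ inner links, and we call them *twins*.

A pair of twins contributes $1$ to $\chi$ and at least $4L-4$ to $D$. Every other component contributes at least $2/3$ per walk to $\chi$. With $u$ pairs of twins, we thus have

$$\chi\ge\chi_u:=u+\tfrac23(q-2u),\qquad\phi^{-D/2}\le\vartheta^{2u(L-1)}\beta^D.$$

By (6), the expectation of a term has modulus at most $4^q\phi^{-D/2-2s\chi}$. Lemma 2 now gives

$$\mathsf EZ_L^q\le\sum_{u=0}^{q/2}\vartheta^{2u(L-1)}\sum_{\chi\ge\chi_u}(2L)^{C(\chi+q)}x^\chi\le(2L)^{C'q}\sum_{u=0}^{q/2}(\vartheta^Lx^{1/2})^{2u}(x^{2/3})^{q-2u}.$$

Take $q$th roots. ∎

Put $Z_{\le\ell}=Z_1+\dots+Z_\ell$ and $\Delta_\ell=\log(\rho/\theta)-Z_{\le\ell}$. Note that $|\Delta_\ell|\le C_\ell$.

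**Lemma 5.** *For every $\epsilon>0$ and every sufficiently large $\ell$, there is $x_0>0$ such that*

$$\|\Delta_\ell\|_q\le\epsilon\sqrt{q/n}\quad\text{for all even }q\le x_0n.$$

*Proof.* Let $x=q/n$ and $m=\lceil\eta^{-1}\log(1/x)\rceil$. If $x_0$ is small, then $m>\ell$, and Lemma 4 applies with exponents $q$ and $2q$ to all $L\le m$.

Put $w=\rho/\theta-1$ and $Z^*=m\sum_{L\le m}|Z_L|$. By (12), $|S_{m-1}-1|\le Z^*$. When (10) holds, $S_m=(1+w)S_{m-1}+O(x)$, and so

$$w=Z_{\le m}-w(S_{m-1}-1)+O(x).$$

Since $w$ is bounded, this first gives $|w|\le C(Z^*+x)$. Substitute that bound back, and use $\log(1+w)=w+O(w^2)$. We obtain

$$|\log(\rho/\theta)-Z_{\le m}|\le C\big((Z^*)^2+x\big).$$

Lemma 4 gives $\|Z^*\|_{2q}\le m^Cx^{1/2}$. Including the event on which (10) fails,

$$\|\Delta_\ell\|_q\le x^{1/2}\sum_{L>\ell}(2L)^C\vartheta^L+m^Cx^{2/3}+C_\ell e^{-c/x}.$$

Choose $\ell$ large and then $x_0$ small. ∎

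Lemmas 4 and 5 give $\|\log(\rho/\theta)\|_q\le C\sqrt{q/n}$ for $q\le cn$. For larger $q$ this holds by boundedness. Hence

$$\mathsf P\big(|\log(\rho/\theta)|>u\big)\le2e^{-cnu^2}\quad\text{for all }u>0.\tag{13}$$

### C. High moments of $\rho$

Let $\psi=\mathsf Et^4$ and $\nu=\psi/\phi^2$. Define

$$v=\frac{2+4(s-2)\phi+(s-2)(s-3)\psi}{s(s-1)\phi^2}-1,\qquad\kappa=\frac{1+(s-2)\phi}{(s-1)\phi^2}-1,$$

and

$$\tau^2=v-(\nu-1)+\frac2{s(r-1)}\left[\frac{\kappa^2}{1-1/(\delta\phi^2)}-\frac{(\nu-1)^2}{1-\nu/\delta}\right].\tag{14}$$

Since $\phi^2\le\psi\le\phi<1$, we have $v>\nu-1$, $\kappa\ge\nu-1\ge0$ and $\nu<\phi^{-2}<\delta$. So $0<\tau^2<\infty$.

**Lemma 6.** *For fixed $\ell$, $n\operatorname{var}(Z_{\le\ell}\mid\mathcal F)$ converges in probability to a constant $\tau_\ell^2$. Moreover, $\tau_\ell^2\to\tau^2$ as $\ell\to\infty$.*

*Proof.* Group the walks by their first user. Then $nZ_{\le\ell}$ is a sum of $n$ bounded terms, each depending on responses within distance $2\ell$ of one user. So $n\operatorname{var}(Z_{\le\ell}\mid\mathcal F)$ is an average of bounded local functions of the reliabilities. Given $G$, it has variance $O(1/n)$ and mean

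$$n\operatorname{var}(Z_{\le\ell}\mid G)-n\operatorname{var}\big(\mathsf E[Z_{\le\ell}\mid\mathcal F]\mid G\big).\tag{15}$$

All but $o_{\mathsf P}(n)$ users have tree neighborhoods of any fixed radius. On a tree, the argument of Lemma 4 shows that two walks are correlated only if they have the same users. In particular, their lengths are equal.

Consider the first term of (15). Two uniform $1$-walks have the same user with probability $1/n$. The mean product of their four signs is then $1$, $\phi$ or $\psi$, according as they share two links, one or none. Averaging gives the contribution $v$.

For $L\ge2$, two uniform $L$-walks have the same inner path, in either direction, with probability $2/(ns(r-1)\delta^{L-2})$. Each interior user contributes $\phi^{-2}$. At an end user, the outer links agree with probability $1/(s-1)$, so the mean covariance there is $\kappa$. The contribution of length $L$ is

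$$\frac{2\kappa^2}{s(r-1)}(\delta\phi^2)^{-(L-2)}.$$

In the second term of (15), each factor $X_h$ is replaced by $t^2/\phi$. This replaces $v,\kappa,\phi^{-2}$ by $\nu-1,\nu-1,\nu$. Summing the geometric series gives (14). ∎

**Proposition 1.** *Under (2), for every real sequence $k=o(n)$,*

$$\Lambda(k):=\log\mathsf E[\rho^k\mid\mathcal F]=k\,\mathsf E[\log\rho\mid\mathcal F]+\frac{\tau^2k^2}{2n}+o_{\mathsf P}\Big(1+\frac{k^2}n\Big).$$

*Proof.* For a random variable $X$, write

$$\Lambda_X(k)=\log\mathsf E\big[e^{k(X-\mathsf E[X\mid\mathcal F])}\mid\mathcal F\big]\ge0.$$

Fix $\epsilon\in(0,1)$, take $\ell$ as in Lemma 5, and abbreviate $Z=Z_{\le\ell}$ and $\Delta=\Delta_\ell$.

We use the following bound from [5, Chapter 9]. Suppose $n$ variables are bounded by $B$ and have a dependency graph of maximum degree $d$. Then the $j$th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}n(d+1)^{j-1}B^j$. Applied to $nZ$ given $\mathcal F$, this and Lemma 6 yield

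$$\Lambda_Z(k)=\tfrac12k^2\operatorname{var}(Z\mid\mathcal F)+O_\ell(|k|^3/n^2)=(\tau_\ell^2+o_{\mathsf P}(1))\frac{k^2}{2n}.\tag{16}$$

Next expand $\mathsf Ee^{|k\Delta|}$ in powers. The terms of order above $x_0n-1$ sum to $o(1)$, because $|\Delta|\le C_\ell$ and $k=o(n)$. By Lemma 5, the other terms sum to at most

$$\sum_{q\ge0}\frac{(C\epsilon|k|/\sqrt n)^q}{\sqrt{q!}}\le e^{C'\epsilon(1+k^2/n)}.$$

Jensen's inequality therefore gives

$$\mathsf E\Lambda_\Delta(k)\le2\log\mathsf Ee^{|k\Delta|}\le C\epsilon(1+k^2/n).\tag{17}$$

For $0<\alpha<1$, Hölder's inequality gives

$$\Lambda_{Z+\Delta}(k)\le(1-\alpha)\Lambda_Z\Big(\frac k{1-\alpha}\Big)+\alpha\Lambda_\Delta\Big(\frac k\alpha\Big),$$

$$\Lambda_Z\big((1-\alpha)k\big)\le(1-\alpha)\Lambda_{Z+\Delta}(k)+\alpha\Lambda_\Delta\Big(-\frac{(1-\alpha)k}\alpha\Big).$$

Insert (16) and (17), and divide by $1+k^2/n$. Let $n\to\infty$, then $\epsilon\to0$ with $\ell\to\infty$, and finally $\alpha\to0$. ∎

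**Corollary 1.** *If $n^{-1/2}\ll u\ll1$, then for either sign,*

$$\frac1{nu^2}\log\mathsf P\big(\pm\log(\rho/\theta)>u\mid\mathcal F\big)\to-\frac1{2\tau^2}\quad\text{in probability}.$$

*Proof.* By (13), $\mathsf E[\log(\rho/\theta)\mid\mathcal F]=o_{\mathsf P}(u)$. Apply Proposition 1 with $k=xnu$. Every subsequence has a further subsequence along which the normalized limit holds almost surely for all rational $x$, and hence for all $x$ by convexity. The Gärtner–Ellis theorem completes the proof. ∎

## V. A single meta-task with many iterations

The relative error needs a nonzero mean. In this section we therefore also assume

$$\mathsf Ep\ne\tfrac12,\qquad\mathsf P(p=\tfrac12)=0.\tag{18}$$

### A. The plateau

Run (1) on the infinite degree-regular tree. Let $e=(a,i)$ be its root link, and put $Y_\ell=\theta^{-\ell}y_e^{(\ell)}$. Conditioning on $p$ will mean conditioning on all reliabilities in the tree.

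**Lemma 7.** *$Y_\ell$ converges in $L^2$ to a limit $W$, and $\mathsf E[W\mid p]\ne0$ almost surely.*

*Proof.* Let $Y_j'=\xi_eY_j$. Then $\mathsf EY_j'=\mu$ for every $j$, by induction. Unrolling $\ell$ iterations gives

$$Y_{\ell+j}=\theta^{-\ell}\sum_{f=1}^{\delta^\ell}\sigma_fY'_{j,f},\tag{19}$$

where the $Y'_{j,f}$ are i.i.d. copies of $Y_j'$. The signs $\sigma_f$ involve only users of earlier generations, so they are independent of these copies. Hence $\mathsf E(Y_{\ell+1}-Y_\ell)^2\le C(\delta/\theta^2)^\ell$, and (2) gives convergence.

In (19) with $j=0$, replacing each $Y'_{0,f}$ by $\mu$ changes $Y_\ell$ by $o(1)$ in $L^2$. Also, $\mathsf E[\sigma_f\mid p]$ is $t_a$ times a product of squares. So $\mathsf E[W\mid p]=\mu t_a\Theta$, where

$$\Theta\ge0,\qquad\mathsf E\Theta=1/\phi,\qquad\Theta=\theta^{-1}\sum_{b=1}^\delta t_b^2\Theta_b,$$

and the $\Theta_b$ are independent copies of $\Theta$. By (18), $\mathsf P(\Theta=0)=\mathsf P(\Theta=0)^\delta$. This probability is below one and $\delta\ge2$, so it is zero. ∎

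Define the finite random variable $R_\infty\ge0$ by

$$1+R_\infty^2=\mathsf E[W^2\mid p]\,/\,\mathsf E[W\mid p]^2.$$

### B. The relative error

**Proposition 2.** *Assume (2) and (18). Let $k=k(n)\to\infty$, and let $\tau^2$ be given by (14).*

*(a) If $k/\sqrt n\to x\in[0,\infty)$, then $1+R_k^2$ converges in law to $(1+R_\infty^2)e^{\tau^2x^2}$.*

*(b) If $\sqrt n\ll k\ll n$, then $(n/k^2)\log(1+R_k^2)\to\tau^2$ in probability.*

*(c) If $\liminf k/n>0$, then $n/\log(1+R_k^2)$ is bounded in probability. If moreover $p\ge p_0>1/2$ almost surely, then $\log(1+R_k^2)\le Cn$.*

*In particular, $R_k$ is bounded in probability if and only if $k=O(\sqrt n)$.*

*Proof of (a) and (b).* Here $k=o(n)$. For $j=1,2$, let $\mathsf E_j$ be expectation given $\mathcal F$ under the density $\rho^{jk}e^{-\Lambda(jk)}$. With $\hat y=\rho^{-k}y^{(k)}$,

$$1+R_k^2=e^{\Lambda(2k)-2\Lambda(k)}\,\frac{\mathsf E_2\hat y_e^2}{(\mathsf E_1\hat y_e)^2}.\tag{20}$$

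By Proposition 1, the exponent is $\tau^2k^2/n+o_{\mathsf P}(1+k^2/n)$. It remains to show that the fraction converges in law to $1+R_\infty^2$.

Both densities are at most $\delta^{2k}=e^{o(n)}$. By Lemma 3, (13) and Markov's inequality, the following holds w.h.p. for each fixed $\epsilon>0$. Under either tilted law, (10) holds and $|\rho-\theta|\le\epsilon$, outside an event of exponentially small probability.

Fix $\ell$. When (10) holds,

$$\|\rho^{-k}K^k-\theta^{-\ell}K^\ell\|\le C(1-\eta)^\ell+C_\ell|\rho-\theta|.$$

By (3), this norm is always at most $Ck+C_\ell$. The tilt does not involve $y^{(0)}$, and $\mathsf E\|y^{(0)}\|^2=2N$. Hence

$$\frac1N\sum_f\mathsf E_j\big(\hat y_f-\theta^{-\ell}y_f^{(\ell)}\big)^2\le C(1-\eta)^{2\ell}+o_{\mathsf P}(1).\tag{21}$$

We next remove the tilt from the local quantity $y_f^{(\ell)}$. It depends on a bounded set $I_f$ of responses. Partition the links into $C_\ell$ classes so that the sets $I_f$ within each class are disjoint.

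Given $\mathcal F$, the untilted responses are independent. Relative entropy with respect to a product law is superadditive over disjoint sets of coordinates. So the relative entropies of the tilted marginals on the sets $I_f$ sum to at most $2C_\ell k\log\delta=o(n)$.

After integrating out $y^{(0)}$, the first two moments of $y_f^{(\ell)}$ are bounded functions of the responses in $I_f$. Since $e$ is uniform, Pinsker's inequality gives

$$\mathsf E_j(y_e^{(\ell)})^j-\mathsf E[(y_e^{(\ell)})^j\mid\mathcal F]\to0\quad\text{in probability}.\tag{22}$$

W.h.p. the neighborhood of $e$ of radius $2\ell$ is a tree. Let $n\to\infty$ and then $\ell\to\infty$. By (21), (22) and Lemma 7, the pair $(\mathsf E_1\hat y_e,\mathsf E_2\hat y_e^2)$ converges in law to $(\mathsf E[W\mid p],\mathsf E[W^2\mid p])$. The first limit is almost surely nonzero, which proves (a) and (b).

*Proof of (c).* The variance of the initial weights gives

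$$\mathsf E[(y_e^{(k)})^2\mid\mathcal F]\ge v_e(k):=\sum_f\mathsf E[((K^k)_{ef})^2\mid\mathcal F].$$

Expand $v_e(k)$ over pairs of walks with common endpoints. In each pair, every user meets an even number of links of odd total multiplicity. So each term is a product of even powers of the $t_a$, and is nonnegative. Adding a common prefix to the two walks does not change the term.

By (4), all entries of $K_0^j$ are positive for $j=\lceil C\log n\rceil$. Hence $v_e(k)\ge v_f(k-j)$ for every link $f$. Averaging over $f$,

$$v_e(k)\ge N^{-1}\mathsf E[\rho^{2(k-j)}\mid\mathcal F]\ge n^{-C}e^{\Lambda(2k)}.$$

For the mean, let $\theta_0=(\theta+\sqrt\delta)/2$. By (3) and the remark after it, $\|K^k\|\le C\max(\rho,\theta_0)^k$. By (13), w.h.p. $\mathsf P(\rho\ge\theta_0\mid\mathcal F)\ge1/2$. Then $|\mathsf E[y_e^{(k)}\mid\mathcal F]|\le C\sqrt Ne^{\Lambda(k)}$, and so

$$\log(1+R_k^2)\ge\Lambda(2k)-2\Lambda(k)-C\log n.$$

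The right side is nondecreasing in $k$, because $\Lambda$ is convex. Take any sequence $k'=o(n)$ with $k'\ge n^{2/3}$. By Proposition 1, w.h.p. $\log(1+R_k^2)\ge\tau^2k'^2/(2n)$. Thus $\log(1+R_k^2)$ exceeds any given $o(n)$ sequence w.h.p., which is the first claim.

If $p\ge p_0>1/2$, each of the $\delta^k$ terms of $y_e^{(k)}$ has conditional mean at least $(2p_0-1)^N$. The second moment of $y_e^{(k)}$ is at most $2\delta^{2k}$. This gives the second claim. ∎

### C. Discussion: The decisions

Take $r=s=10$, as in the experiment of [10], and $p\equiv0.7$. Then $\tau^2\approx6.1$. For large $n$, $1+R_k^2$ reaches twice its plateau value at about $k=0.34\sqrt n$.

In [10], a small relative error is used to justify the decision rule. The decisions in fact converge however large the relative error becomes.

**Corollary 2.** *Assume (2) and (18), and let $W_1',\dots,W_r'$ be independent copies of $\xi_eW$. For any sequence $k\to\infty$, the error probability of (1) on a uniformly chosen question tends to $\mathsf P(W_1'+\dots+W_r'<0)$.*

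*Proof.* Dividing all weights by $\rho^k$ changes no decision. By (10) and (13), w.h.p. $\|\rho^{-k}K^k-\theta^{-\ell}K^\ell\|\le C(1-\eta)^\ell+o(1)$ for all $k\ge\ell$. So $z_i\sum_aA_{ia}\hat y_{a\to i}$ converges in law to $W_1'+\dots+W_r'$.

It remains to exclude an atom at zero. The variable $\xi_eW$ takes both signs, because $\phi<1$ and $\xi_e$ is independent of $W$ given $p$. By (19), for every $\ell$ the limit is a constant multiple of a sum of $r\delta^\ell$ independent copies of this variable, with signs independent of the copies. The Kolmogorov–Rogozin inequality bounds each atom by $C\delta^{-\ell/2}$. Let $\ell\to\infty$. ∎

## VI. Relation to non-backtracking spectra and earlier analyses

The error bounds of Karger, Oh and Shah [9], and of Khetan and Oh [12], contain the probability that a neighborhood of depth proportional to $k$ is not a tree. They give no information beyond logarithmic $k$. The convergence in Lemma 7 is the Kesten–Stigum argument [11], which also underlies the variance recursion of [9].

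The matrix $K$ is a two-step signed non-backtracking matrix. For sparse graphs with independent edges, Bordenave, Lelarge and Massoulié [2] locate the outlying non-backtracking eigenvalues. Stephan and Massoulié [14] treat weighted graphs. At bounded mean degree, they obtain accuracy $n^{-c}$ with failure probability $O(1/\log n)$. For dense matrices and growing degrees, Gaussian limits of the leading eigenvalue are proved in [7] and [4].

Neither a location estimate nor a limit law controls $\mathsf E\rho^k$ for $k\gg\sqrt n$. That moment is determined by events of probability $e^{-\Theta(k^2/n)}$. We know of no earlier counterpart of (13), Proposition 1 or Corollary 1 for a planted outlier at bounded degree.

Several ingredients are borrowed. Cutting a union of walks into chains is standard in the trace method of Friedman [6] and Bordenave [1]. Using a spectral gap to control small subgraphs follows the approach of Kahale [8], and the gap itself is due to Brito, Dumitriu and Harris [3]. The permanent bound comes from the tensor method of Marcus and Newman [13]. In Lemma 2 it sums over all ways of reconnecting the walks at cost $C^J$, which allows moments of order proportional to $n$.

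## VII. Summary

On a single meta-task, the relative error of the user weights stays bounded for order $\sqrt n$ iterations and no longer. For $\sqrt n\ll k\ll n$, $\log(1+R_k^2)$ is asymptotic to $\tau^2k^2/n$. This growth reflects the moderate deviations of the leading eigenvalue and leaves the limiting decisions unchanged.

Our results concern fixed degrees and uniformly random assignments. We have not treated the sequential sampler of [10] or the critical case $\delta\phi^2=1$, and we have not found the exact exponent when $k$ is proportional to $n$.
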